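# Ridge Regression Is Extremal under Concept Shift for Bayes Learning with Gaussian Data and Isotropic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a strong enough concept shift, training data make ridge regression worse than no training. We ask how much of this theory survives for nonlinear models. We study Bayes-optimal regression and classification under squared loss, with Gaussian inputs of bounded covariance and any rotation-invariant prior obeying a continuity and a moment condition. This includes fully connected networks with Gaussian weights and Lipschitz activations, of any fixed depth and any widths. The sample size may grow at any rate with the dimension.

We prove two laws in the high-dimensional limit, along subsequences and at all but countably many rescaled sample sizes. First, the learned fraction of a component of the target, as a function of the variance $s$ of one of its features, is a mixture of the ridge filters $s/(s+\lambda)$. Second, multiplying that variance by $c\ge1$ is worth no more than multiplying the sample size by $c$. As a consequence, for shifts that retain a correlation in $[0,1]$ along each feature, data can help some learner in this class if and only if they can help Bayes-optimal ridge regression. The proof combines symmetry, data processing and Löwner's theorem, and does not require solving the model.

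## 1 Concept shift beyond linear models

Concept shift is a change in the rule that maps inputs to labels, with the input distribution held fixed. Nguyen, Schwab and Ngampruetikorn [1] solved ridge regression under such a shift. For isotropic features, data help when the normalized overlap of the old and new coefficients exceeds $1/2$, and hurt when it is smaller. For anisotropic features the risk can be nonmonotonic, because high-variance features are learned first. Their experiments with transformers and classifiers suggested that these effects are universal.

The obstacle to a general theory is that the shifted risk depends on which parts of the concept have been learned. For a network that learns features, this has usually meant solving the model, and existing solutions cover particular architectures at particular scalings of the sample size.

We show that the dependence on feature variance is tightly constrained even when no solution is available. Our results concern Bayes-optimal learners, Gaussian inputs, squared loss, and the priors and shifts defined in §2. Within that setting, and in the limiting sense of Theorem 1, our contributions are:

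1. We prove that every learner filters each feature through a mixture of ridge filters, and that a $c$-fold loss of variance is made up by a $c$-fold increase in data (Theorem 1).
2. We show that ridge regression, trained on a suitable random number of samples, matches the in-distribution performance of any learner and does at least as well under every shift (Corollary 2).
3. We determine exactly which shifts leave every learner unable to benefit from data (Corollary 3).
4. We bound the total robustness that anisotropy can supply along a learning curve when low-variance features shift most. The bound is sharp (Corollary 4).

## 2 Learning setting

**Data.** Inputs are $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^P$, where $\Sigma=\operatorname{diag}(s_1,\dots,s_P)$, $0<s_i\le C$ and $\sum_i s_i=P$. The empirical law of the $s_i$ converges to $\nu$. We write $\pi(ds)=s\,\nu(ds)$, a probability measure on $(0,\infty)$.

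A concept $\omega$ is drawn from a prior and determines a jointly measurable function $f=f_\omega$. Given $\omega$, the data $D_N$ consist of $N$ independent pairs $(x,y)$ of one of two kinds:

- *Regression:* $y=f(x)+\sigma\xi$, with $\xi\sim\mathcal N(0,1)$ and fixed $\sigma>0$.
- *Classification:* $y$ is a one-hot vector with mean $f(x)$, and the number of classes is fixed.

The prior may depend on $P$ in any way, subject to two hypotheses.

**(H1) Isotropy.** The group $O(P)$ acts on concepts and preserves the prior, with $f_{O\omega}(Ox)=f_\omega(x)$.

**(H2) Regularity.** We have $\mathbf E|f(x)|^4\le C$ for $x\sim\mathcal N(0,\Sigma)$. Also, $\mathbf E|f(x)-f(x')|^2\to0$ as $|x-x'|/\sqrt P\to0$, uniformly in $P$ and in fixed $x,x'$ with norms in $[\sqrt P/2,\,2\sqrt P]$.

**Model.** The learner is the posterior mean $\hat f_N=\mathbf E[f\mid D_N]$, which is optimal when there is no shift.

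**Shift.** Give feature $i$ a correlation $\rho_i\in[0,1]$. With $x'$ an independent copy of $x$, define
$$
T_\rho f(x)=\mathbf E_{x'}\,f\Big(\big(\rho_ix_i+\sqrt{1-\rho_i^2}\,x_i'\big)_{i\le P}\Big).
$$
The test concept $\tilde f$ is any square-integrable random function, independent of the data given $\omega$, such that $\mathbf E[\tilde f\mid\omega]-T_\rho f\to0$ in mean square. For linear concepts, a constant $\rho_i$ plays the role of $\kappa\cos\theta$ in [1]. Section 4 gives nonlinear examples.

We assume that the empirical law of $(s_i,\rho_i)$ converges, and write $\rho(s)$ for the mean correlation at variance $s$ under the limit law.

**Risk.** The operator $T_\rho$ preserves constants, so we measure errors modulo constants and set $\|g\|^2=\mathbf E_x|g-\mathbf E_xg|^2$. The *gain* from training is
$$
G_\rho(N)=\mathbf E\|\tilde f\|^2-\mathbf E\|\hat f_N-\tilde f\|^2 .
$$
Data help when $G_\rho>0$. The in-distribution gain is $G_1$.

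Let $z=\Sigma^{-1/2}x$, and let $[g]_{\mathbf m}$ be the coefficient of $g$ on the orthonormal Hermite polynomial in $z$ with multi-index $\mathbf m$. The operator $T_\rho$ multiplies this coefficient by $\prod_i\rho_i^{m_i}$. Conditioning on $\omega$, and then on the data, gives
$$
G_\rho(N)=\sum_{\mathbf m\ne0}\Big(2\prod_i\rho_i^{m_i}-1\Big)\,\mathbf E\big|[\hat f_N]_{\mathbf m}\big|^2+o(1),
\tag{1}
$$
uniformly in $N$. For a nonempty set $I$ of features, let $[g]_I$ be the coefficient of $\prod_{i\in I}z_i$. We call $Q_I(N)=\mathbf E|[\hat f_N]_I|^2$ the learned power in $I$.

## 3 High dimensional limit

Fix any integer scale $n=n(P)\to\infty$ for the sample size, such as $P$, $P^2$ or the number of weights of a network.

**Theorem 1.** *In the setting of §2, every sequence of dimensions has a subsequence along which the following holds. There are numbers $a_k\ge0$, $k\ge1$, with $\sum_ka_k=\lim\mathbf E\|f\|^2$. There are also symmetric functions $L_k(\,\cdot\,;\alpha):(0,\infty)^k\to[0,1]$, nondecreasing in $\alpha>0$, with three properties.*

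**(i) Learned fractions.** *For $|I|=k$ put $w_I=a_k\,k!\,P^{-k}\prod_{i\in I}s_i$ and $s_I=(s_i)_{i\in I}$. For every $\alpha$ outside a countable set,*
$$
\sum_I\Big|\mathbf E|[f]_I|^2-w_I\Big|\to0,\qquad
\sum_I\Big|Q_I(\lfloor\alpha n\rfloor)-w_IL_{|I|}(s_I;\alpha)\Big|\to0 .
\tag{2}
$$
*At these $\alpha$, for every shift, $G_\rho(\lfloor\alpha n\rfloor)$ converges to*
$$
\mathcal G_\rho(\alpha)=\sum_{k\ge1}a_k\int\Big(2\prod_{j=1}^k\rho(u_j)-1\Big)L_k(u;\alpha)\,\pi^{\otimes k}(du).
\tag{3}
$$

**(ii) Ridge law.** *For every $k$, $\alpha$ and $t\in(0,\infty)^{k-1}$ there is a probability measure $\mu$ on $[0,\infty]$ such that*
$$
L_k(s,t;\alpha)=\int\frac{s}{s+\lambda}\,\mu(d\lambda)\qquad\text{for all }s>0 .
\tag{4}
$$

**(iii) Lag law.** *For all $k,s,t,\alpha$ and all $c\ge1$,*
$$
L_k(s,t;\alpha)\le L_k(cs,t;\alpha)\le L_k(s,t;c\alpha).
\tag{5}
$$

The proof occupies Appendices A–C. The idea is that a learner whose inputs have covariance $S$ can discard part of each input, and so imitate any covariance $S'\preceq S$. If we do this on a small fraction of the features, the rest of the problem barely changes. By symmetry, what is learned about those features is then a fixed scalar function applied to the matrix $S$. That function must preserve the matrix order, including for matrices that do not commute. By Löwner's theorem, it has the form (4).

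Equation (4) implies that if $L_k(s,t;\alpha)$ equals $0$ or $1$ at one value of $s$, then it does so at all of them. A hard spectral cutoff, such as projection onto the leading principal components of $\Sigma$, is therefore never the profile of a Bayes learner in this setting.

**Ridge regression.** Take $f(x)=\beta\cdot x$ with $\beta\sim\mathcal N(0,I/P)$, and $n=P$. The Bayes learner is ridge regression with penalty $\lambda_0=\sigma^2P/N$. Its coefficients have second moment $P^{-1}\mathbf E[\Psi(\Psi+\lambda_0)^{-1}]$, where $\Psi$ is the sample covariance.

For bounded $\Sigma$, the matrices $\Psi(\Psi+\lambda_0)^{-1}$ and $\Sigma(\Sigma+\lambda)^{-1}$ have asymptotically equal traces against any deterministic matrix of bounded trace norm [2], with $\lambda$ as below. Hence
$$
L_1(s;\alpha)=\frac{s}{s+\lambda},\qquad \alpha=\frac{\sigma^2}{\lambda}+\int\frac{s}{s+\lambda}\,\nu(ds).
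\tag{6}
$$
As $\alpha$ rises from $0$ to $\infty$, $\lambda$ falls from $\infty$ to $0$. The gain of ridge regression is
$$
g_\rho(\lambda)=\int(2\rho(s)-1)\frac{s}{s+\lambda}\,\pi(ds).
$$

This example shows that both laws are sharp in degree one. For the lag law, $\sigma^2\le\alpha\lambda\le\sigma^2+1$, so the second inequality in (5) approaches equality as $\sigma\to\infty$.

For the ridge law, multiply $f$ by an independent positive amplitude with finitely many values. The label variance identifies the amplitude with probability tending to one. So $L_1$ is the signal-weighted average of the corresponding filters (6). At $\alpha=2$, the amplitude can be chosen to give any $\lambda\in(0,\infty)$. Thus every finite mixture of such filters occurs.

### 3.1 Isotropic features

When $\Sigma=I$, Eq (3) becomes
$$
\mathcal G_\rho(\alpha)=\sum_k(2\rho^k-1)\,a_kL_k(1,\dots,1;\alpha).
$$
For $\rho\le1/2$ the gain is nonincreasing in $\alpha$, whatever the prior. The threshold of [1] is the first of a sequence: learning degree $k$ is harmful when $\rho<2^{-1/k}$. This case does not need the two laws.

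### 3.2 Anisotropic features

Assume that the total signal is nonzero, and measure gains in its units, so that $\sum_ka_k=1$. Define
$$
\bar L(s;\alpha)=\sum_ka_k\int L_k(s,t;\alpha)\,\pi^{\otimes(k-1)}(dt).
$$
Mixtures of ridge filters form a closed convex set, so $\bar L$ also obeys (4) and (5).

**Corollary 2 (ridge regression is extremal).** *For every limit in Theorem 1 and every $\alpha$, there is a probability measure $\mu_\alpha$ on $[0,\infty]$ such that*
$$
\mathcal G_1(\alpha)=\int g_1\,d\mu_\alpha,\qquad \mathcal G_\rho(\alpha)\le\int g_\rho\,d\mu_\alpha\quad\text{for every shift.}
$$
*Equality holds if $a_1=1$.*

*Proof.* Let $\mu_\alpha$ represent $\bar L(\,\cdot\,;\alpha)$. Since $\prod_j\rho(u_j)\le\rho(u_1)$, Eq (3) gives
$$
\mathcal G_\rho(\alpha)\le\int(2\rho(s)-1)\bar L(s;\alpha)\,\pi(ds)=\int g_\rho\,d\mu_\alpha .
\tag{7}
$$
Nothing is lost when $\rho\equiv1$ or when only $k=1$ contributes. ∎

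Let $\rho_*$ and $\rho^*$ be the infimum and supremum, over $\lambda>0$, of
$$
\int\rho(s)\frac{s}{s+\lambda}\,\pi(ds)\Big/\int\frac{s}{s+\lambda}\,\pi(ds).
$$

**Corollary 3 (universal phase boundary).** *For every limit in Theorem 1, let $\mathcal G^{(k)}=a_k\int L_k\,d\pi^{\otimes k}$. Then*
$$
\sum_k\big(2\rho_*^k-1\big)\mathcal G^{(k)}\le\mathcal G_\rho\le\sum_k\big(2(\rho^*)^k-1\big)\mathcal G^{(k)}.
$$
*If $\rho^*\le1/2$, then for every prior obeying (H1)–(H2), every scale $n$ and every $\eta>0$, the fraction of $N\le n$ with $G_\rho(N)>\eta$ tends to zero. If $\rho^*>1/2$, ridge regression has positive limiting gain on an interval of $N/P$.*

*Proof.* By (4), for fixed $t$,
$$
\rho_*\!\int L_k(s,t)\,\pi(ds)\le\int\rho(s)L_k(s,t)\,\pi(ds)\le\rho^*\!\int L_k(s,t)\,\pi(ds).
$$
Apply this to each variable of (3) in turn. If $\rho^*\le1/2$, every subsequential limit is nonpositive, and bounded convergence in $\alpha$ gives the second claim. If $\rho^*>1/2$, then $g_\rho>0$ on an interval. ∎

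For a spectrum with two scales $s_\pm$, signal weights $\pi_\pm$ and correlations $\rho_\pm$, the ratio defining $\rho^*$ is monotone in $\lambda$. Therefore
$$
\rho^*=\max\Big\{\pi_+\rho_++\pi_-\rho_-,\ \ \frac{\pi_+s_+\rho_++\pi_-s_-\rho_-}{\pi_+s_++\pi_-s_-}\Big\}.
$$

We next compare shifts of low and high-variance features. Write $\bar\rho=\int\rho\,d\pi$.

**Corollary 4 (ordering and sum rule).** *For every limit in Theorem 1, $\mathcal G_\rho\le\mathcal G_{\bar\rho}$ if $\rho(s)$ is nonincreasing, and $\mathcal G_\rho\ge\mathcal G_{\bar\rho}$ if it is nondecreasing. In the latter case,*
$$
\int_0^\infty\big[\mathcal G_\rho(\alpha)-(2\bar\rho-1)\mathcal G_1(\alpha)\big]_+\frac{d\alpha}{\alpha}\le2\operatorname{Cov}_\pi\big(\rho(s),\log s\big).
\tag{8}
$$
*Ridge regression approaches equality as $\sigma\to\infty$.*

*Proof.* Each $L_k$ is nondecreasing in each variance. Chebyshev's correlation inequality, applied one variable at a time, gives the ordering.

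By (7), the positive part in (8) is at most
$$
2\iint_{s<s'}(\rho(s')-\rho(s))\big(\bar L(s';\alpha)-\bar L(s;\alpha)\big)\,\pi(ds)\,\pi(ds').
$$
With $c=s'/s$, the lag law bounds the last difference by $\bar L(s;c\alpha)-\bar L(s;\alpha)$. Since $\bar L$ is nondecreasing in $\alpha$ and lies in $[0,1]$, this integrates against $d\alpha/\alpha$ to at most $\log c$. This proves (8).

For ridge regression, (7) is an equality, and $\frac{s'}{s'+\lambda}-\frac{s}{s+\lambda}$ integrates against $d\lambda/\lambda$ to exactly $\log c$. Equation (6) gives $|d\log\alpha/d\log\lambda|\ge\sigma^2/(\sigma^2+1)$, which proves sharpness. ∎

## 4 Networks, transformers and classifiers

**Deep networks.** Let $f(x)=F(Wx/\sqrt P)$ be a fully connected network of fixed depth with Lipschitz activations. Its weights are independent standard Gaussians, each layer being scaled by the inverse square root of its fan-in. A softmax output is allowed.

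The action $W\mapsto WO^{\mathsf T}$ gives (H1). Each preactivation is Gaussian given the previous layer, so induction over layers gives
$$
\mathbf E|f(x)-f(x')|^2\le C|x-x'|^2/P,\qquad \mathbf E|f(x)|^4\le C(1+|x|^2/P)^2 .
$$
The constants do not depend on the widths, so (H2) holds.

**Drifting weights.** Replace column $W_i$ by $\rho_iW_i+\sqrt{1-\rho_i^2}\,W_i'$, where $W'$ is a fresh copy of $W$. This is a shift in the sense of §2.

To see this, expand the mean square of $\mathbf E[\tilde f\mid\omega]-T_\rho f$ into three inner products, using independent copies of $W'$ and $x'$. Given the inputs, each has the form $\mathbf E[F(h)\cdot F(h')]$, where the pairs $(h_j,h'_j)$ are iid centered Gaussian. In all three cases the variances concentrate at $1$ and the covariance at $P^{-1}\sum_i\rho_i^2s_i$. The bounds above then show that the three terms cancel in the limit.

**Shuffled features.** The classification experiments of [1] shuffle nonrobust principal components across test points. For Gaussian inputs, replacing these components by independent copies is exactly $T_\rho$ with $\rho_i\in\{0,1\}$.

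**Transformers.** Suppose an in-context learner has in-distribution risk within $\eta$ of the Bayes risk. By orthogonality, its mean square distance from $\hat f_N$ is at most $\eta$. Its shifted gain is then within $O(\eta+\sqrt\eta)$ of $G_\rho(N)$, so our results apply when $\eta\to0$.

If the first-layer weights have covariance $\Sigma^{-1}$, whitening the input reduces the problem to §3.1. This agrees with the isotropization that [1] observed after anisotropic pretraining.

## 5 Related works

The closest work is [1]. Patil, Du and Tibshirani [3] study optimal ridge tuning under general distribution shifts, and LeJeune, Liu and Heckel [4] relate shifted and unshifted risks. These analyses concern linear predictors.

Ridge-type filters are familiar from kernel regression [5], for which sharp anisotropic asymptotics are available [6]. The product form of $w_I$ is the Hermite eigenstructure studied in [7]. Hacohen and Weinshall [8] analyze a preference for leading principal components in gradient training of deep linear networks, and observe it in nonlinear ones.

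Bayes-optimal errors are known for generalized linear models [9]. Deep networks of width proportional to $P$ have been analyzed at $N\propto P$ [10, 11], and quadratic networks at $N\propto P^2$ [12]. Barbier et al. [13] give a replica theory for more general networks at $N\propto P^2$, including structured inputs. These works compute the error of specific models. Theorem 1 does not compute $L_k$, but constrains it for all priors obeying (H1)–(H2), at all scales of $N$.

Several ideas in the proof have precedents. Petz [14] connected data processing with operator monotone functions in classifying quantum metrics. Lemma 7 uses the chain rule behind cumulative risk bounds [15] and side-information perturbations [16]. The matrix inequality behind the lag law adapts the dilation argument that links operator monotonicity to concavity [17].

## 6 Conclusion and outlook

For Gaussian inputs, squared loss and regular isotropic priors, ridge regression determines the shifts under which any Bayes learner can benefit from data. Depth, width and feature learning cannot enlarge this set. They also cannot reverse the order in which high and low-variance features are learned.

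Our theorems do not cover classification accuracy, non-Gaussian inputs, or training algorithms that stay far from Bayes optimality. We have shown sharpness only in degree one. It remains open which functions obeying (4) and (5) arise for $k\ge2$.

## Appendix A: Comparing learning problems

In Appendices A and B, labels take $K$ values. Their probability vector $p=p_\omega(x)$ obeys (H1) and the continuity part of (H2). The target is $f=\Phi p$ for a fixed matrix $\Phi$. Appendix C reduces regression to this case.

Write $\overline{\operatorname{tr}}=P^{-1}\operatorname{Tr}$. A sequence of matrices $A\succeq0$ is *admissible* if $\|A\|$ is bounded and $\overline{\operatorname{tr}}A\le1$. For independent standard Gaussian vectors $z,\xi$, define
$$
p^A(z)=\mathbf E_\xi\,p\big(A^{1/2}z+(1-\overline{\operatorname{tr}}A)^{1/2}\xi\big),\qquad f^A=\Phi p^A .
$$
The data $D^A_N$ consist of $N$ pairs $(z,y)$ with $y\sim p^A(z)$, and $Q^A_I(N)$ is the corresponding learned power. The original problem is $A=\Sigma$. Set
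$$
d(A,A')^2=\limsup_P\ \overline{\operatorname{tr}}\,(A^{1/2}-A'^{1/2})^2 .
$$

On the sphere of radius $\sqrt P$, (H1) gives $\mathbf E[p(x)\cdot p(x')]=\mathcal K_P(x\cdot x'/P)$. These functions are equicontinuous by (H2). We pass to a subsequence on which they converge uniformly to a continuous $\mathcal K$.

Suppose $(X,X')$ is independent of $\omega$, and that $|X|^2/P\to1$, $|X'|^2/P\to1$ and $X\cdot X'/P-\tau_P\to0$ in probability, with $\tau_P\in[-1,1]$ deterministic. Then (H2) and $|p|\le1$ give
$$
\mathbf E[p(X)\cdot p(X')]=\mathcal K(\tau_P)+o(1).
\tag{9}
$$
For jointly Gaussian vectors with bounded covariances, these quadratic forms concentrate at their means.

**Lemma 5 (hidden inputs).**

*(a) Let $X=Bz+\zeta$ and $X'=Bz+\zeta'$, where $\zeta,\zeta'$ are centered Gaussian and independent of $(\omega,z)$. If the covariances of $X$ and $X'$ are bounded and have normalized trace $1$, then*
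$$\mathbf E\big|\mathbf E_\zeta\, p(X)-\mathbf E_{\zeta'}\,p(X')\big|^2\to0.$$

*(b) For admissible $A,A'$, the quantity $\limsup_P\mathbf E|p^A(z)-p^{A'}(z)|^2$ tends to zero with $d(A,A')$, uniformly.*

*Proof.* (a) Expand the square using independent copies of the noises. By (9), each of the three inner products equals $\mathcal K(\overline{\operatorname{tr}}BB^{\mathsf T})+o(1)$.

(b) Use the same $\xi$ in both definitions, and put $d=d(A,A')$. By Cauchy–Schwarz, $|\overline{\operatorname{tr}}A-\overline{\operatorname{tr}}A'|\le2d+o(1)$. So the two arguments of $p$ have mean squared distance at most $(d^2+2d+o(1))P$. By Jensen's inequality and (9), the limsup is at most $2\sup\{\mathcal K(1)-\mathcal K(\tau):2(1-\tau)\le d^2+2d\}$. ∎

Define coefficients that do not depend on $A$:
$$
b_I=\mathbf E_z\Big[f(z)\prod_{i\in I}z_i\Big].
$$
By symmetry, $c_k=\mathbf E|b_I|^2$ depends only on $k=|I|$ and $P$. For diagonal $A$, put $A_I=\prod_{i\in I}A_{ii}$.

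**Lemma 6 (Hermite coefficients).** *Let $A$ be admissible and diagonal.*

*(a) For each $k$, $\sum_{|I|=k}\mathbf E\big|[f^A]_I-A_I^{1/2}b_I\big|^2\to0$.*

*(b) The expected power of $f^A$ outside the multilinear monomials of degree at most $k$ tends to zero as $P\to\infty$ and then $k\to\infty$.*

*Proof.* For diagonal $0\preceq U\preceq I$, let $\Gamma_Ug(z)=\mathbf E_\xi\, g(Uz+(I-U^2)^{1/2}\xi)$. This operator multiplies $[g]_{\mathbf m}$ by $\prod_iU_{ii}^{m_i}$.

(a) Fix $\tau\in(0,1)$ with $\tau^2\|A\|\le1$. Lemma 5(a), with $B=\tau A^{1/2}$, shows that $\Gamma_{\tau I}f^A-\Gamma_{\tau A^{1/2}}f\to0$ in mean square. The coefficient of this difference at $I$ is $\tau^k([f^A]_I-A_I^{1/2}b_I)$.

(b) Let $v_{\mathbf m}=\mathbf E|[p^A]_{\mathbf m}|^2$ and fix $\tau\in(0,1)$. Apply (9) to $\mathbf E[p^A\cdot\Gamma_Up^A]$, first with $U=\tau I$ and then with iid Bernoulli$(\tau)$ diagonal entries. This shows that
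$$
\sum_{\mathbf m}v_{\mathbf m}\tau^{|\mathbf m|}\qquad\text{and}\qquad\sum_{\mathbf m}v_{\mathbf m}\tau^{|\operatorname{supp}\mathbf m|}
$$
both equal $\mathcal K(\tau\,\overline{\operatorname{tr}}A)+o(1)$. Subtracting shows that the non-multilinear power in each fixed degree vanishes. Also,
$$
\sum_{\mathbf m}v_{\mathbf m}(1-\tau^{|\mathbf m|})=\mathcal K(\overline{\operatorname{tr}}A)-\mathcal K(\tau\,\overline{\operatorname{tr}}A)+o(1).
$$
Taking $\tau$ near $1$ controls the high degrees. ∎

The next lemma holds for any input distribution and any prior. Its uniformity in the sample size is what allows an arbitrary scale $n$.

**Lemma 7 (corrupted labels).** *Let $p_\omega(z)$ and $p'_\omega(z)$ be label laws on $K$ values, with expected total variation distance $\delta\le1/2$. Let $\hat p_N$ and $\hat p'_N$ be their posterior means, each computed from its own data. The data can be coupled so that, for every $R\ge1$,*
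$$
\frac1R\sum_{N<R}\mathbf E|\hat p_N(z)-\hat p'_N(z)|^2\le18\,\eta,\qquad\eta=h(\delta)+\delta\log K,
$$
*where $h$ is the binary entropy and $z$ is a fresh input.*

*Proof.* Use the same concept and inputs. Couple each pair of labels $y_i,y_i'$ maximally, independently across samples. Let $V_i=y_i'$ if $y_i'\ne y_i$, and let $V_i$ be a blank symbol otherwise. Then $H(V_i)\le\eta$.

Let $\bar p_N,\bar p'_N$ be the posterior means of $p,p'$ given both data sets of size $N$. Knowing both label sequences is the same as knowing $(y_{\le N},V_{\le N})$. Conditioning on all inputs throughout,
$$
\begin{aligned}
\sum_{N<R}\mathbf E\,\mathrm{KL}\big(\bar p_N(z)\,\|\,\hat p_N(z)\big)
&=\sum_{N<R}I(y_{N+1};V_{\le N}\mid y_{\le N})\\
&\le\sum_{N<R}I(y_{N+1};V_{\le R}\mid y_{\le N})=I(y_{\le R};V_{\le R})\le R\eta .
\end{aligned}
$$
By Pinsker's inequality, $\mathbf E|\bar p_N-\hat p_N|^2$ averages to at most $2\eta$. The same holds for the primed quantities. By Jensen's inequality, $\mathbf E|\bar p_N-\bar p'_N|^2\le2\delta\le2\eta$. Combining the three bounds proves the lemma. ∎

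Let $\operatorname{Av}$ denote the average over $0\le N<\bar\alpha n$, where $\bar\alpha$ is any fixed positive integer. Lemmas 5(b) and 7, with the Bessel and Cauchy–Schwarz inequalities, give
$$
\limsup_P\operatorname{Av}\sum_I\big|Q_I^A(N)-Q_I^{A'}(N)\big|\le\psi\big(d(A,A')\big)
\tag{10}
$$
for diagonal admissible $A,A'$. Here $\psi(d)\to0$ as $d\to0$, and $\psi$ does not depend on $A,A'$ or $\bar\alpha$.

## Appendix B: Matrix inequalities for learned fractions

Let $A_0$ be diagonal, with entries in a fixed finite set $\mathcal F\subset(0,\infty)$ and $\limsup\overline{\operatorname{tr}}A_0<1$. Assume that each value in $\mathcal F$ occupies a fraction of the diagonal bounded away from zero.

Fix $k$ such that $c_kP^k$ has a positive limit. By permutation symmetry,
$$
c_k^{-1}\,\mathbf E\big|\mathbf E[b_I\mid D_N^{A_0}]\big|^2=\ell\big(((A_0)_{ii})_{i\in I};N\big)
$$
for a symmetric function $\ell$ on $\mathcal F^k$. It takes values in $[0,1]$ and is nondecreasing in $N$.

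Fix $t\in\mathcal F^{k-1}$. For a symmetric matrix $S$ with spectrum in $\mathcal F$, define $\ell(S,t;N)$ by applying $\ell(\,\cdot\,,t;N)$ to its eigenvalues.

**Proposition 8.**

*(a) If $S'\preceq S$ are $r\times r$ matrices with spectra in $\mathcal F$, then for every $v\in\mathbb R^r$,*
$$\operatorname{Av}\big[v^{\mathsf T}\ell(S',t;N)v-v^{\mathsf T}\ell(S,t;N)v\big]_+\to0 .$$

*(b) Let $1\le q<r$ be integers, and let $s,s',\Lambda\in\mathcal F$ satisfy $\frac{qs}{rs'}+\frac s\Lambda\le1$. Then*
$$\operatorname{Av}\big[\ell(s,t;qN)-\ell(s',t;rN)\big]_+\to0 .$$

*Proof.* Choose $r\lfloor\varepsilon P\rfloor$ coordinates, called the *probe*. Label them $(j,l)$, with slot $j\le r$ and copy $l\le\lfloor\varepsilon P\rfloor$. For an $r\times r$ matrix $S\succeq0$, let $A(S)$ be $A_0$ with its probe block replaced by $S\otimes I$. It is admissible for small $\varepsilon$ and large $P$.

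Write $u\lesssim u'$ if $\lim_{\varepsilon\to0}\limsup_P\operatorname{Av}[u-u']_+=0$. Write $u\approx u'$ if this holds in both directions. Since $\bar\alpha$ is arbitrary, these relations survive replacing $N$ by a fixed multiple of $N$.

Let $\mathcal J$ be the family of $(k-1)$-sets outside the probe whose variances form the multiset $t$. For any data $\mathcal D$, put $\hat b_I=\mathbf E[b_I\mid\mathcal D]$ and define the $r\times r$ matrix
$$
\mathsf M(\mathcal D)_{jj'}=\frac1{c_k\lfloor\varepsilon P\rfloor|\mathcal J|}\sum_l\sum_{J\in\mathcal J}\mathbf E\big[\hat b_{J\cup\{(j,l)\}}\cdot\hat b_{J\cup\{(j',l)\}}\big].
$$
For fixed small $\varepsilon$, the denominator is bounded away from zero.

A rotation $O\otimes I$ of the probe rotates each vector $(b_{J\cup\{(j,l)\}})_{j\le r}$ by $O$. Thus (H1) gives
$$
\mathsf M\big(D_N^{A(OSO^{\mathsf T})}\big)=O\,\mathsf M\big(D_N^{A(S)}\big)O^{\mathsf T}.
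\tag{11}
$$
Flipping the sign of one slot shows likewise that $\mathsf M$ is diagonal whenever every sample follows a law $p^{A(S)}$ with $S$ diagonal. Here $S$ may vary between samples.

*Step 1: the probe reads off $\ell$.* Let $S$ be diagonal with $S_{jj}\in\mathcal F$. Consider the $k$-sets $I$ outside the probe with variances $(S_{jj},t)$. By permutation symmetry, each has
$$
c_k^{-1}\mathbf E\big|\mathbf E[b_I\mid D_N^{A(S)}]\big|^2=\mathsf M\big(D_N^{A(S)}\big)_{jj}.
$$
Let $Z$ be the sum of $c_k(A_0)_I$ over these sets. Its limit inferior is bounded away from zero, uniformly in small $\varepsilon$.

By Lemma 6(a) and Jensen's inequality, the sums of $Q^{A(S)}_I$ and $Q^{A_0}_I$ over these sets are $Z\,\mathsf M_{jj}+o(1)$ and $Z\,\ell(S_{jj},t;N)+o(1)$, uniformly in $N$. Since $d(A(S),A_0)=O(\sqrt\varepsilon)$, Eq (10) yields
$$
\mathsf M\big(D_N^{A(S)}\big)_{jj}\approx\ell(S_{jj},t;N).
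\tag{12}
$$
With (11), it follows that for any $S$ with spectrum in $\mathcal F$, entrywise,
$$
\mathsf M\big(D_N^{A(S)}\big)\approx\ell(S,t;N).
\tag{13}
$$

*Step 2: lowering the probe covariance cannot help.* Let $\mathcal D_N$ consist of $N$ rounds of a fixed size, in which the $i$th sample follows $p^{A(S_i)}$. Define $\mathcal D'_N$ in the same way from diagonal matrices $0\preceq S_i'\preceq S_i$. Suppose $v$ is supported on slots $j$ for which some $(S_i')_{jj}$ is positive. We claim that
$$
v^{\mathsf T}\mathsf M(\mathcal D_N')v\lesssim v^{\mathsf T}\mathsf M(\mathcal D_N)v .
\tag{14}
$$

Write $A=A(S_i)$ and $A'=A(S_i')$. The vector $A^{1/2}z$ has the law of $A'^{1/2}z'+(A-A')^{1/2}\zeta$, with $z',\zeta$ independent standard Gaussians. Draw $z'$ from its conditional law given this sum, and keep only $(z',y)$. Doing this to every sample produces data $\mathcal D''_N$ without using $\omega$. By Jensen's inequality,
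$$
\mathsf M(\mathcal D_N'')\preceq\mathsf M(\mathcal D_N).
$$

By Lemma 5(a), the law of $y$ given $(\omega,z')$ differs from $p^{A'}(z')$ by $o(1)$ in mean square. Treat a whole round as one sample with a larger finite label set. Lemma 7 then couples $\mathcal D'_N$ and $\mathcal D_N''$ so that their posterior mean label laws differ by $o(1)$ in averaged mean square.

Given a slot $j$ in the support of $v$, choose $i$ with $(S'_i)_{jj}>0$. For the sets $I=J\cup\{(j,l)\}$, the numbers $A_I'$ are bounded away from zero. By Lemma 6(a), $b_I$ equals $(A'_I)^{-1/2}$ times the $I$-coefficient of the regression function of the $i$th sample, up to errors whose total mean square is $o(1)$. This holds for both $\mathcal D'$ and $\mathcal D''$. Bessel's inequality now gives
$$
\operatorname{Av}\sum_I\mathbf E\big|\mathbf E[b_I\mid\mathcal D_N']-\mathbf E[b_I\mid\mathcal D_N'']\big|^2\to0,
$$
where the sum runs over these sets. For fixed $\varepsilon$ we may divide by the denominator of $\mathsf M$. This proves (14).

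*Step 3: part (a).* By a common rotation, we may assume that $S'$ is diagonal. Apply (14) with one sample per round, and then (13) on both sides.

*Step 4: part (b).* Put
$$
v=r^{-1/2}(1,\dots,1),\qquad S=s'vv^{\mathsf T}+\Lambda(I-vv^{\mathsf T}).
$$
For $i\le r$, let $\Pi_i$ be the coordinate projection onto slots $i,\dots,i+q-1$, taken modulo $r$. Since $S^{-1}\preceq vv^{\mathsf T}/s'+I/\Lambda$ and $|\Pi_iv|^2=q/r$,
$$
s\,\|\Pi_iS^{-1}\Pi_i\|\le\frac{qs}{rs'}+\frac s\Lambda\le1 .
$$
This is equivalent to $s\Pi_i\preceq S$.

Let $\mathcal H_N$ consist of $N$ rounds of $r$ samples, with probe covariances $s\Pi_1,\dots,s\Pi_r$. The matrix $\mathsf M(\mathcal H_N)$ is diagonal. By (14) and (13),
$$
\frac1r\sum_j\mathsf M(\mathcal H_N)_{jj}=v^{\mathsf T}\mathsf M(\mathcal H_N)v\lesssim v^{\mathsf T}\mathsf M\big(D^{A(S)}_{rN}\big)v\approx\ell(s',t;rN).
$$
Each slot $j$ lies in the range of exactly $q$ of the projections. Keep those $q$ samples from each round, and lower their probe covariance to $se_je_j^{\mathsf T}$. By (14) and (12),
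$$
\mathsf M(\mathcal H_N)_{jj}\gtrsim\mathsf M\big(D_{qN}^{A(se_je_j^{\mathsf T})}\big)_{jj}\approx\ell(s,t;qN).
$$
Combining these displays proves (b). In both parts the final quantities do not depend on $\varepsilon$, so their averaged positive parts tend to zero with $P$. ∎

## Appendix C: Proof of Theorem 1

### C.1 Reduction to finitely many labels

For regression, cut $[-m,m)$ into intervals of length $2^{-m}$ and add the two tails as cells. Let $Y$ be the cell containing $y$, and let $\phi(Y)$ be the point of its closure nearest to zero.

The cell probabilities are Lipschitz functions of $f(x)$, so they satisfy the assumptions of Appendix A. By the fourth moment bound, the target $\mathbf E[\phi(Y)\mid\omega,x]$ tends to $f$ in mean square as $m\to\infty$, uniformly in $P$.

We must also compare the posteriors. Let $\epsilon_m(u)$ be $u^2/2\sigma^2$ minus the KL divergence of the cell probabilities of $\mathcal N(u,\sigma^2)$ from those of $\mathcal N(0,\sigma^2)$. The partitions are nested and generate the Borel sets, so $\epsilon_m\downarrow0$. The convergence is locally uniform by Dini's theorem. Since $0\le\epsilon_m(u)\le u^2/2\sigma^2$, the fourth moment bound gives
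$$
\bar\epsilon_m:=\sup_P\mathbf E\,\epsilon_m(f(x))\to0 .
$$

Condition on all inputs. Taking $\mathcal N(0,\sigma^2)$ conditioned on the cell as a reference law gives $I(\omega;y_{N+1}\mid Y_{N+1},y_{\le N})\le\bar\epsilon_m$. Therefore
$$
\begin{aligned}
\sum_{N<R}I(Y_{N+1};y_{\le N}\mid Y_{\le N})
&=I(\omega;Y_{\le R})-\sum_{N<R}I(\omega;Y_{N+1}\mid y_{\le N})\\
&\le I(\omega;y_{\le R})-\sum_{N<R}I(\omega;Y_{N+1}\mid y_{\le N})\le R\bar\epsilon_m .
\end{aligned}
$$

Let $\hat p,\hat p'$ be the predictive laws of $Y_{N+1}$ from the full and the quantized data. By Pinsker's inequality, $\mathbf E|\hat p-\hat p'|_1^2$ averages to at most $2\bar\epsilon_m$. By Cauchy–Schwarz,
$$
\Big|\sum\phi\,(\hat p-\hat p')\Big|^2\le|\hat p-\hat p'|_1\sum\phi^2(\hat p+\hat p').
$$
A second application bounds the averaged expectation by $2(2\bar\epsilon_m\,\mathbf Ey^4)^{1/2}$. So quantization changes $\hat f_N$ by an amount that vanishes in averaged mean square as $m\to\infty$, uniformly in $P$ and $R$.

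### C.2 Construction of the limit

For each $j\ge1$ we build an approximating problem as follows.

1. In the regression case, choose a fine quantization.
2. Shrink $\Sigma$ by a factor close to $1$, and round its entries up to a much finer rational grid.
3. Let $\mathcal F_j$ be a finite set of positive rationals containing these grid values, $\mathcal F_{j-1}$, and the first $j$ elements of an enumeration of $\mathbb Q_{>0}$.
4. Overwrite a tiny positive fraction of the diagonal with each element of $\mathcal F_j$.

The resulting matrix $A^j$ satisfies the assumptions on $A_0$ in Appendix B. We can make $d(A^j,\Sigma)$ as small as we like after fixing the quantization. By C.1, Lemma 5(b) and (10), we may arrange that $d(A^j,\Sigma)\le1/j$, that the new target is asymptotically within $1/j$ of $f$ in mean square, and that the learned powers satisfy
$$
\limsup_P\operatorname{Av}\sum_I|Q_I(N)-Q^j_I(N)|\le1/j\quad\text{for every }\bar\alpha .
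\tag{15}
$$

By a diagonal argument in $P$, the limits $a_k^j=\lim_Pc_kP^k/k!$ exist in every problem $j$. Lemma 6(a) and Bessel's inequality show that they are bounded in $j$. Pass to a subsequence of $j$ along which $a_k^j\to a_k$ for every $k$. If $a_k=0$, set $L_k=0$. From now on, fix $k$ with $a_k>0$ and take $j$ large.

By Helly's selection theorem, along a further subsequence of $P$, the functions $\ell(u;\lfloor\alpha n\rfloor)$ of problem $j$ converge for all $u\in\mathcal F_j^k$ and $\alpha>0$. Let $L^j(u;\alpha)$ be the right-continuous version of the limit. It agrees with the limit for almost every $\alpha$.

Proposition 8 and bounded convergence give
$$
L^j(S',t;\alpha)\preceq L^j(S,t;\alpha),\qquad L^j(s,t;q\alpha)\le L^j(s',t;r\alpha),
\tag{16}
$$
under the respective hypotheses of that proposition. Each scalar inequality here holds for almost every $\alpha$, and hence for every $\alpha$ by right-continuity.

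Apply Helly's theorem once more, now in $j$. We obtain $L^j(u;\alpha)\to L_k(u;\alpha)$ for all $u\in\mathbb Q_{>0}^k$ and all $\alpha>0$. The limit is symmetric, nondecreasing in $\alpha$, and inherits (16).

### C.3 The two laws

We use the following form of Löwner's theorem [18, 19]. If $\varphi:(0,\infty)\to[0,\infty)$ satisfies $\varphi(S')\preceq\varphi(S)$ for all positive definite $S'\preceq S$ of every size, then
$$
\varphi(s)=\gamma_0+\gamma_1s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,\mu_0(d\lambda),
$$
with $\gamma_0,\gamma_1\ge0$ and $\mu_0$ a positive measure. Real matrices suffice, since Hermitian matrices embed in real symmetric matrices of twice the size.

If also $\varphi\le1$, then $\gamma_1=0$ and $\gamma_0+\mu_0((0,\infty))\le1$. Placing mass $\gamma_0$ at $\lambda=0$ and the remaining mass at $\lambda=\infty$ gives the form (4).

Fix $\alpha$ and rational $t$, and define
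$$
\varphi(s)=\inf\{L_k(s',t;\alpha):s'>s,\ s'\in\mathbb Q\}.
$$
Given $0\prec S'\preceq S$, raise the eigenvalues of $S'$ to rationals by amounts in $(0,\delta)$, and those of $S$ by amounts in $(\delta,2\delta)$. The matrix order is preserved. Applying (16) and letting $\delta\to0$ gives $\varphi(S')\preceq\varphi(S)$. Thus $\varphi$ has the form (4). In particular it is continuous, so it agrees with the monotone function $L_k(\,\cdot\,,t;\alpha)$ on the rationals.

Functions of the form (4) are $\tfrac14$-Lipschitz in $\log s$. By symmetry, $L_k$ therefore extends continuously to $(0,\infty)^k$. Weak compactness of probability measures on $[0,\infty]$ extends (4) to all $t$. This proves (ii) and the first inequality of (5).

In (16) we may now take $\Lambda$ arbitrarily large. Hence $L_k(s,t;q\alpha)\le L_k(s',t;r\alpha)$ for rational arguments with $qs<rs'$. Continuity in the variances gives the second inequality of (5) for rational $c>1$. For real $c>1$, let rational $c'\uparrow c$ in
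$$
L_k(c's,t;\alpha)\le L_k(s,t;c'\alpha)\le L_k(s,t;c\alpha).
$$
This proves (iii).

### C.4 Identification of the limit

Put $w_I^j=a_k^j\,k!\,P^{-k}A^j_I$. By Lemma 6(a), up to errors whose sum over $|I|=k$ vanishes as $P\to\infty$, the target of problem $j$ has power $w_I^j$ in $I$. For almost every $\alpha$, its learned power is likewise $w^j_IL^j((A^j_{ii})_{i\in I};\alpha)$ when $a_k>0$. If $a_k=0$, both total powers vanish as $j\to\infty$.

By Cauchy–Schwarz, $\limsup_P\overline{\operatorname{tr}}|A^j-\Sigma|\le2/j$. Hence $\sum_{|I|=k}|w_I^j-w_I|\to0$ as $P\to\infty$ and then $j\to\infty$.

Each $L^j$ is nondecreasing in each variance, and $L_k$ is continuous. So for fixed $\alpha$, the convergence $L^j\to L_k$ is uniform over the points of $\mathcal F_j^k$ in any compact subset of $(0,\infty)^k$. Sets $I$ containing a variance below $\delta$ have total weight $O(k\delta)$. Those containing an $i$ with $|A^j_{ii}-s_i|>j^{-1/2}$ have limiting weight $O(kj^{-1/2})$.

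Combining these facts with (15) and bounded convergence proves both statements of (2) in each fixed degree, the second after integration over $\alpha\in(0,\bar\alpha)$.

Lemma 6(b) with $A=\Sigma$, together with C.1, shows that high-degree and non-multilinear terms carry negligible power in $f$. By Jensen's inequality, the same holds for $\hat f_N$, uniformly in $N$. Also, $\sum_{|I|=k}w_I$ is at most $a_k$ and converges to it. We may therefore sum over $k$. This gives $\sum_ka_k=\lim\mathbf E\|f\|^2$, the first part of (2), and
$$
\int_0^{\bar\alpha}e_P(\alpha)\,d\alpha\to0,\qquad e_P(\alpha)=\sum_I\big|Q_I(\lfloor\alpha n\rfloor)-w_IL_{|I|}(s_I;\alpha)\big| .
$$

Both $Q_I$ and $L_k$ are nondecreasing in the sample size. So for $\alpha_1<\alpha<\alpha_2$,
$$
e_P(\alpha)\le e_P(\alpha_1)+e_P(\alpha_2)+\sum_Iw_I\big(L_{|I|}(s_I;\alpha_2)-L_{|I|}(s_I;\alpha_1)\big).
$$
Averaging over $\alpha_1\in(\alpha-\delta,\alpha)$ and $\alpha_2\in(\alpha,\alpha+\delta)$ gives
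$$
\limsup_Pe_P(\alpha)\le\mathcal G_1(\alpha+\delta)-\mathcal G_1(\alpha-\delta).
$$
Thus (2) holds at every continuity point of the monotone function $\mathcal G_1$, and so outside a countable set.

Finally, substitute (2) into (1). The function $u_1\cdots u_k\,L_k(u;\alpha)$ extends continuously to $[0,C]^k$, and tuples with repeated indices have vanishing weight. Convergence of the empirical law of $(s_i,\rho_i)$ gives the limit in each degree. The integrand is affine in each correlation, so we may replace each correlation by its conditional mean $\rho(u_j)$. This yields (3). ∎
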